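# Speed limits of rigid formations maneuvered by constant motion parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garcia de Marina, Jayawardhana and Cao added constant motion parameters to the squared-distance gradient law for single integrators in $\mathbb R^m$, $m=2,3$. They showed that an infinitesimally and minimally rigid formation then translates and rotates stably if the gain is large enough. Many choices of parameters produce the same motion, so one may hope that a good choice removes the condition on the gain. We show that in general it does not.

Consider $m$ mutually adjacent hubs and $N$ agents that sense only the hubs and fill a compact region away from the hubs' hyperplane, with $N$ large. If an explicit $m\times m$ matrix is Hurwitz throughout the region, suitable parameters give local exponential stability with constants independent of $N$. If it has an eigenvalue with positive real part somewhere, then for every choice of parameters the overshoot is at least $e^{\beta N}$, and some initial distortion of size at most $e^{-\beta N^{1/m}}$ grows to a fixed size. Here $\beta>0$ is independent of $N$. For translations this gives a sharp limit on the ratio of speed to gain.

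We also construct minimally rigid formations, in the plane and in space, that admit exponentially stabilizing parameters below an explicit speed and none above it. Finally, every nondegenerate triangle is locally stable at all gains and speeds, whereas an open set of tetrahedra is unstable in fast rotation.

**Index Terms:** Formation control, rigid formations, motion parameters, fundamental limitations.

## I. Introduction

A team of robots that travels in formation has to keep its shape while it moves. The distance-based gradient law stabilizes the shape without a common frame of coordinates [2], and disagreements about the prescribed distances set the team in motion [3]. Garcia de Marina, Jayawardhana and Cao [1] turned this effect into a design method. Two constant parameters per edge produce any prescribed steady translation and rotation, with no leader, estimator or communication.

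The stability theorem of [1] requires the gradient gain $c$ to exceed a threshold $c^*$. Multiplying the gain and the parameters by the same factor only rescales time, so this is a bound on the speed at a given gain. It is observed in [1] that no threshold is needed for translating triangles or rotating equilateral triangles, with analogues for tetrahedra. The experiments there also succeed with $c<c^*$. The method was later extended to scaling [4] and to displacement-based [5], complex-Laplacian [6] and affine [7] formations. The gain bounds in these works are sufficient conditions for a given set of parameters. To our knowledge, no necessary condition valid for all parameters has been given. The distinction matters because a minimally rigid formation of $n$ agents in $\mathbb R^m$ has $m(n-m-1)$ free parameters that leave its steady motion unchanged.

In this paper we show how far this freedom can improve the threshold. The obstacle comes from agents with exactly $m$ neighbors, whose parameters are forced. First, we prove lower bounds for formations in which many such agents are locally unstable and share few neighbors. The bounds hold however the remaining agents move. Second, we give a design that matches them for hub formations, and we obtain exact speed limits for two formations of fixed size. Third, we show that no triangle has a speed limit, while some tetrahedra do.

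Several ideas come from elsewhere. The exact obstruction is a fixed mode in the sense of Wang and Davison [8]. For linear systems, it is known that controlling many modes with few inputs is exponentially costly [9], [10], [11, Sec. 5.1]. Our nonlinear bound combines Perron's integral equation [12] with the principle that holomorphic families are nearly low-dimensional [13]. The matching design uses barycentric weights, as in affine formation control [14].

Section II fixes the notation, and Section III studies agents with $m$ neighbors. Section IV proves the lower bounds, and Section V analyzes the matching design. The speed limits are derived in Section VI.

## II. Preliminaries

### A. Formations and motion parameters

Let $m\in\{2,3\}$. A formation consists of an undirected graph, with neighbor sets $\mathcal N_i$, and desired positions $p_1^*,\dots,p_n^*\in\mathbb R^m$. Put $r_{ij}=p_i^*-p_j^*$ and $e_{ij}=\|p_i-p_j\|^2-\|r_{ij}\|^2$. The law of [1, Sec. IV] is

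$$\dot p_i=\sum_{j\in\mathcal N_i}(\mu_{ij}-c\,e_{ij})(p_i-p_j),\tag{1}$$

where $c>0$, and $\mu_{ij}$ and $\mu_{ji}$ are independent real constants.

A *maneuver* is a pair $(v,W)$, with $v\in\mathbb R^m$ and $W$ skew-symmetric. These are the linear and angular velocities in the body frame. A *design* for the maneuver is any solution $\mu$ of

$$\sum_{j\in\mathcal N_i}\mu_{ij}r_{ij}=v+Wp_i^*,\qquad i=1,\dots,n.\tag{2}$$

We allow all solutions of (2), including the kernel components that are projected out in [1].

We use infinitesimal and minimal rigidity as in [1]. Both are preserved when a new agent is attached by $m$ linearly independent edges.

### B. Distortion and stability

The *distortion* of a configuration is

$$\delta(p)=\min_{Q\in SO(m),\,b\in\mathbb R^m}\ \max_i\|Q^T(p_i-b)-p_i^*\|.$$

A design is *stable*, with radius $\rho>0$, overshoot $\Gamma$ and rate $\lambda>0$, if

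$$\delta(p(0))\le\rho\quad\Longrightarrow\quad\delta(p(t))\le\Gamma e^{-\lambda t}\delta(p(0))\ \text{ for all }t\ge0.$$

For an infinitesimally rigid formation, $\delta(p)$ and $\|e\|$ are comparable near $p^*$, so this is the local exponential stability of [1]. A solution of (1) with bounded distortion has bounded velocities and therefore exists for all $t\ge0$.

## III. Agents without design freedom

Call agent $i$ a *tip* if it has exactly $m$ neighbors and the vectors $r_{ij}$, $j\in\mathcal N_i$, are linearly independent. Equation (2) determines the parameters of a tip uniquely.

Let $h_i$ be the distance from $p_i^*$ to the hyperplane through its neighbors, and let $\nu_i$ be the unit normal pointing toward $p_i^*$. Multiplying (2) by $\nu_i^T$ gives

$$a_i:=\sum_{j\in\mathcal N_i}\mu_{ij}=\frac{\nu_i^T(v+Wp_i^*)}{h_i}.$$

The *local matrix* of the tip is

$$J_i=a_iI-W-2cS_i,\qquad S_i=\sum_{j\in\mathcal N_i}r_{ij}r_{ij}^T>0.\tag{3}$$

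A tip that travels ahead of its neighbors has $a_i>0$: the farther ahead it gets, the faster it goes. The gradient term $-2cS_i$ opposes this. When the neighbors are fixed, we write $a(q)$, $S(q)$ and $J(q)$ for a tip at position $q$. These quantities and the tip's parameters are rational functions of $q$.

For the lower bounds we constrain only some *designated* tips. A *run* is a continuous path $p:[0,\infty)\to\mathbb R^{mn}$ along which the designated tips obey (1) with their forced parameters. All other agents move arbitrarily. We write $\Delta=\sup_t\delta(p(t))$.

Among the designated tips we fix $m$ *markers* with affinely independent desired positions. They define a moving frame. Let $L$ be a bound on all $\|p_i^*\|$.

**Lemma 3.1.** There are $\delta_0,C_0>0$, depending only on $c,v,W,L$ and the desired positions of the markers and their neighbors, with the following property. Every run with $\Delta\le\delta_0$ defines continuous vectors $x_1,\dots,x_n,\tilde v$ and a continuous skew matrix $\tilde W$, each of norm at most $C_0\Delta$, such that each designated tip satisfies

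$$\dot x_i=\sum_{j\in\mathcal N_i}\big[\mu_{ij}(x_i-x_j)-c\,e_{ij}(r_{ij}+x_i-x_j)\big]-Wx_i-\tilde v-\tilde W(p_i^*+x_i),\tag{4}$$

where $e_{ij}=(2r_{ij}+x_i-x_j)^T(x_i-x_j)$. If the markers start at their desired positions, then $x_i(0)=p_i(0)-p_i^*$ for all $i$.

*Proof.* Let agent 1 be a marker. Apply the Gram–Schmidt process to the $m-1$ vectors from agent 1 to the other markers, and complete the result to a matrix $O(p)\in SO(m)$. Put $Q=O(p)O(p^*)^T$ and $b=p_1-Qp_1^*$, and define

$$x_i=Q^T(p_i-b)-p_i^*,\qquad \tilde v=Q^T\dot b-v,\qquad \tilde W=Q^T\dot Q-W.$$

The markers obey (1). Hence, near the desired shape, $\tilde v$ and $\tilde W$ are smooth functions of the positions of the markers and their neighbors.

All three quantities are invariant under rigid motions of $p$. They vanish at $p^*$, where by (2) the markers have velocities $v+Wp_i^*$. The bounds follow by applying the rigid motion that attains $\delta(p)$ and using Lipschitz continuity. Differentiating $x_i$ and using (2) gives (4). The last claim holds because then $Q(0)=I$ and $b(0)=0$. ∎

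Now let $\mathcal T$ be a set of designated tips, other than the markers, with $k$ neighbors in total. Collect $\tilde v$, $\tilde W$ and the vectors $x_j$ of these neighbors in

$$u\in\mathbb R^D,\qquad D=mk+m(m+1)/2,$$

and let $\|u\|$ be the largest norm of its blocks. For $i\in\mathcal T$, equation (4) reads

$$\dot x_i=J_ix_i+G_iu+\varphi_i(x_i,u),\tag{5}$$

where $G_i$ is a constant matrix and the polynomial $\varphi_i$ has terms of degrees two and three only. Thus the rest of the formation acts on $\mathcal T$ through $D$ scalar inputs of size $O(\Delta)$.

## IV. Lower bounds for arbitrary motion parameters

The first bound applies to any formation whose unstable tips outnumber these inputs.

**Theorem 4.1.** Let $|\mathcal T|=N>D$ and $\ell=\lfloor (N-1)/D\rfloor$. Suppose that each $J_i$, $i\in\mathcal T$, has an eigenvalue $s_i$ with $|s_i-s|\le\theta\operatorname{Re}s$, where $\operatorname{Re}s>0$ and $0\le\theta<1$. Then for every $\eta\in(0,1]$ there is a configuration of distortion at most $\eta$ from which every run satisfies

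$$\eta\le C(\theta^\ell\Delta+\Delta^2).\tag{6}$$

The constant $C$ depends only on $\delta_0,C_0,c,L,s,\theta$ and a bound on the parameters of the tips in $\mathcal T$. Consequently, if $\theta>0$, every stable design has $\Gamma\ge\theta^{-\ell}/C$. If $\theta=0$, no design is stable.

*Proof.* Choose unit vectors $\xi_i\in\mathbb C^m$ with $\xi_i^TJ_i=s_i\xi_i^T$. The system

$$\sum_{i\in\mathcal T}\gamma_i(s-s_i)^j\,\xi_i^TG_i=0,\qquad j=0,\dots,\ell-1,\tag{7}$$

has $\ell D<N$ scalar equations, so it has a solution with $\sum_i|\gamma_i|=1$. After multiplying it by $\sqrt{-1}$ if necessary, we have $\sum_i\|\operatorname{Re}(\gamma_i\xi_i)\|\ge1/2$.

Displace each tip $i\in\mathcal T$ by $\eta$ in the direction of $\operatorname{Re}(\gamma_i\xi_i)$, whenever this vector is nonzero. Leave every other agent at its desired position.

If $\Delta>\delta_0$, then (6) holds for $C\ge\delta_0^{-2}$. Otherwise Lemma 3.1 applies, and

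$$\Big|\sum_i\gamma_i\xi_i^Tx_i(0)\Big|\ge\eta/2 .$$

Since $x_i$ is bounded and $\operatorname{Re}s_i\ge(1-\theta)\operatorname{Re}s>0$, equation (5) gives

$$\xi_i^Tx_i(0)=-\int_0^\infty e^{-s_it}\,\xi_i^T(G_iu+\varphi_i)\,dt.$$

Multiply by $\gamma_i$ and sum over $i$. The terms $\varphi_i$ contribute $O(\Delta^2)$. In the remaining terms, expand

$$e^{-s_it}=e^{-st}\sum_{j\ge0}\frac{(s-s_i)^jt^j}{j!}.$$

The orders $j<\ell$ cancel by (7). The modulus of the term of order $j$ has integral at most $\theta^j/\operatorname{Re}s$, so the orders $j\ge\ell$ contribute $O(\theta^\ell\Delta)$. Each tip involves only $m$ neighbors, so the implied constants do not depend on $N$ or $k$. This proves (6).

For a stable design and small $\eta$, the solution is a run with $\Delta\le\Gamma\eta$. Dividing (6) by $\eta$ and letting $\eta\to0$ gives $1\le C\theta^\ell\Gamma$. ∎

*Remark 4.2.* Every compact subset of the open right half-plane lies in a disc of the required form, with $s$ real and large. The eigenvalues therefore need not be close to each other.

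Because of its quadratic term, (6) forces growth only up to order $\sqrt\eta$. When the tips have the same neighbors, we can follow the growth up to a fixed size.

**Theorem 4.3.** Fix the data of Lemma 3.1, together with $m$ agents with affinely independent desired positions and a point $q_0$ off their hyperplane. Suppose that $J(q_0)$ has an eigenvalue with positive real part and none on the imaginary axis. Then there are a cube $\mathcal C$ centered at $q_0$ and $\delta_1>0$ such that the following holds for every $N\ge2$.

If $\mathcal T$ consists of $N$ tips attached to these $m$ agents and located in $\mathcal C$, then there is a configuration of distortion at most

$$\eta_N=32\cdot4^{-N^{1/m}}$$

from which every run has $\Delta>\delta_1$.

*Proof.* We show that, on a run with small distortion, the initial displacements of the tips must be samples of one bounded holomorphic function of their positions. We then choose displacements that no such function interpolates.

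Put $J_0=J(q_0)$, and let $P_+$ and $P_-$ be its unstable and stable spectral projections. The operator

$$(\mathcal Gy)(t)=\int_0^te^{J_0(t-\tau)}P_-y(\tau)\,d\tau-\int_t^\infty e^{J_0(t-\tau)}P_+y(\tau)\,d\tau$$

has a finite norm $g$ on the bounded continuous functions $[0,\infty)\to\mathbb C^m$. Suppose that $x$ and $y$ are bounded, $\dot x=J_0x+y$ and $P_-x(0)=0$. Then $x=\mathcal Gy$, because the difference is a bounded homogeneous solution starting in the unstable subspace.

For a tip at $q$, write (5) as $\dot x=J_0x+f(q,x,u)$. The function $f$ is rational in $q$ and polynomial in $(x,u)$. It satisfies $f(q,0,0)=0$ and $\partial_xf(q_0,0,0)=0$.

Choose $\varepsilon\in(0,1]$ so that $f$ is holomorphic and $\|\partial_xf\|\le1/(2g)$ for complex arguments with $\|q-q_0\|_\infty,\|x\|,\|u\|\le\varepsilon$. Choose $\delta_1\le\min\{\delta_0,\varepsilon/C_0\}$ so that $\|f(q,0,u)\|\le\varepsilon/(2g)$ for these $q$ and for $\|u\|\le C_0\delta_1$. Let $\mathcal C$ be the real cube $\|q-q_0\|_\infty\le\varepsilon/4$.

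Put $\ell=\lceil N^{1/m}\rceil-1$. Since $\ell^m<N$, there are real numbers $\gamma_i$ with $\sum_i|\gamma_i|=1$ and

$$\sum_{i\in\mathcal T}\gamma_i(p_i^*-q_0)^{\mathbf j}=0\qquad\text{for all multi-indices }\mathbf j\in\{0,\dots,\ell-1\}^m.\tag{8}$$

Let $\xi$ be a real unit vector in the unstable subspace of $J_0$. Displace each tip $i\in\mathcal T$ by $\eta_N\operatorname{sign}(\gamma_i)\,\xi$, and leave the other agents at their desired positions.

Suppose that some run from this configuration has $\Delta\le\delta_1$, and fix its input $u(\cdot)$. For each complex $q$ with $\|q-q_0\|_\infty\le\varepsilon$, the map

$$x\mapsto\mathcal Gf(q,x,u)$$

sends the closed ball of radius $\varepsilon$ into itself and has Lipschitz constant at most $1/2$. Let $X(\cdot\,;q)$ be its unique fixed point in that ball.

The iterates starting from zero are holomorphic in $q$ and converge uniformly. Hence $\psi(q)=\xi^TX(0;q)$ is holomorphic on the open polydisc, and $|\psi|\le1$. For $i\in\mathcal T$, the trajectory $x_i$ lies in the ball and is a fixed point for $q=p_i^*$. Therefore $\psi(p_i^*)=\eta_N\operatorname{sign}(\gamma_i)$.

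By Cauchy's estimates, the Taylor term of $\psi$ with multi-index $\mathbf j$ has modulus at most $4^{-|\mathbf j|}$ on $\mathcal C$. Using (8) and $m\le3$, we get

$$\eta_N=\sum_i\gamma_i\psi(p_i^*)\le\sum_{\max\mathbf j\ge\ell}4^{-|\mathbf j|}\le m\Big(\frac43\Big)^m4^{-\ell}<8\cdot4^{-\ell}\le\eta_N,$$

a contradiction. ∎

*Remark 4.4.* The initial configurations in both theorems are independent of the design. The agents that are not designated may use centralized, time-varying or arbitrarily strong feedback. In particular, both theorems cover the heading controller of [1, Sec. VI-A] when its two steering agents are not designated.

## V. Stability analysis of a matching design

We now construct designs for which Hurwitz local matrices suffice. Split the agents into three groups:

- $m+1$ *references* with affinely independent desired positions;
- a set $\mathcal H$ of *hubs*;
- $N\ge0$ tips, all of whose neighbors are hubs.

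The references, the hubs and the edges among them form the *core*. A reference may itself have only $m$ neighbors. The hubs will use their free parameters to follow the affine frame of the references.

Let $y\mapsto Ay+b$ be the affine map taking the desired positions of the references to their actual positions. Near the desired shape, $\det A>0$. In this section we use the coordinates

$$p_i=A(p_i^*+x_i)+b,\qquad E=A^TA-I.$$

Thus $x_l=0$ for every reference $l$, and

$$e_{ij}=(r_{ij}+x_i-x_j)^T(I+E)(r_{ij}+x_i-x_j)-\|r_{ij}\|^2.$$

For any design, (1) and (2) give $A^{-1}\dot p_i=v+Wp_i^*+w_i$, where

$$w_i=\sum_{j\in\mathcal N_i}\big[\mu_{ij}(x_i-x_j)-c\,e_{ij}(r_{ij}+x_i-x_j)\big].$$

Let $y\mapsto Uy+w_0$ be the affine map with value $w_l$ at each reference position $p_l^*$. Then $A^{-1}\dot A=W+U$ and $A^{-1}\dot b=v+w_0$. It follows that

$$\begin{aligned}\dot E&=EW-WE+U^T(I+E)+(I+E)U,\\ \dot x_i&=w_i-Wx_i-U(p_i^*+x_i)-w_0.\end{aligned}\tag{9}$$

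When all $x_i$ vanish, $U=cU_0(E)$. Here $U_0(E)$ is the linear part of the affine map with value $-\sum_{j\in\mathcal N_l}(r_{lj}^TEr_{lj})r_{lj}$ at each $p_l^*$. Define a linear operator on symmetric matrices by

$$\mathcal AE=EW-WE+c\big(U_0(E)+U_0(E)^T\big).$$

**Assumption 5.1.**

1. The operator $\mathcal A$ is Hurwitz.
2. The core edges at each hub span $\mathbb R^m$. They carry weights $k_{ij}$, $i\in\mathcal H$, with $\sum_jk_{ij}r_{ij}=0$, such that the $\mathcal H\times\mathcal H$ matrix $K$ with entries $K_{ii}=\sum_jk_{ij}$ and $K_{ij}=-k_{ij}$ is Hurwitz.

The second condition holds with $K=-I$ if every hub is adjacent to every reference: take $-k_{il}$ to be the barycentric coordinates of $p_i^*$ with respect to the references. The first condition can be met by placing the references close together.

**Lemma 5.2.** Suppose that all references have the same neighbors, which are hubs. Let $q$ be a point such that $S=\sum_j(q-p_j^*)(q-p_j^*)^T$, summed over these neighbors, is positive definite. Place the references at $q+\epsilon\zeta_l$, where $\zeta_0,\dots,\zeta_m$ are affinely independent.

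For every sufficiently small $\epsilon>0$, these desired positions have a neighborhood on which $\mathcal A$ is Hurwitz for all $c>0$ and all $W$.

*Proof.* The cubic map $y\mapsto\sum_j\big((y-p_j^*)^TE(y-p_j^*)\big)(y-p_j^*)$ has Jacobian $\operatorname{tr}(SE)I+2SE$ at $q$. Hence, up to an error $O(\epsilon\|E\|)$,

$$U_0(E)=-\operatorname{tr}(SE)I-2SE.\tag{10}$$

Consider

$$V(E)=\operatorname{tr}E^2-\frac{(\operatorname{tr}E)^2}{m+2},$$

which is positive definite because $(\operatorname{tr}E)^2\le m\operatorname{tr}E^2$. Along $\dot E=\mathcal AE$, the term $EW-WE$ does not contribute to $\dot V$. If (10) holds exactly, then

$$\operatorname{tr}(E\dot E)=-2c\operatorname{tr}(SE)\operatorname{tr}E-4c\operatorname{tr}(ESE),\qquad \operatorname{tr}\dot E=-2c(m+2)\operatorname{tr}(SE),$$

and so

$$\dot V=-8c\operatorname{tr}(ESE).\tag{11}$$

For small $\epsilon$, therefore, $\dot V/c$ is a negative definite quadratic form. It is independent of $c$ and $W$ and continuous in the desired positions. ∎

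**Theorem 5.3.** Fix $c$, a maneuver and a core satisfying Assumption 5.1. Fix a compact set of possible tips, each given by a position and $m$ hubs, whose local matrices are all Hurwitz. Then there are $\rho,\Gamma,\lambda>0$ such that the core together with any $N$ tips from this set has a stable design with these constants. Its parameters are $O(N+1)$.

*Proof.* For the references, fix any solution of (2). For each hub, fix a solution $\mu^0$ supported on its core edges and use

$$\mu_{ij}=\mu_{ij}^0+\kappa k_{ij},$$

with $\kappa$ to be chosen. The parameters of the tips are forced.

Stack the vectors $x_i$ of the hubs in $x_{\mathcal H}$, and let $\chi=\max\{\|E\|,\max_i\|x_i\|\}$. For $\chi\le1$ we have $U=cU_0(E)+O(\|x_{\mathcal H}\|)$ and $w_0=O(\|E\|+\|x_{\mathcal H}\|)$. Thus (9) gives

$$\begin{aligned}
\dot x_i&=J_ix_i+O(\|x_{\mathcal H}\|+\|E\|+\|x_i\|^2)\quad\text{for each of the $N$ tips},\\
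\dot E&=\mathcal AE+O(\|x_{\mathcal H}\|+\|E\|^2),\\
\dot x_{\mathcal H}&=\kappa(K\otimes I)x_{\mathcal H}+O((N+1)\chi),
\end{aligned}$$

with constants independent of $N$ and $\kappa$.

Lyapunov equations provide norms, all written $|\cdot|$, in which $J_i$, $\mathcal A$ and $K\otimes I$ contract at a common rate $3\lambda>0$. By compactness, $\lambda$ and the equivalence of these norms with the Euclidean ones are uniform over the possible tips. For $T\ge1$ put

$$\Psi=\max\Big\{\max_{\text{tips }i}|x_i|,\ T|E|,\ T^2|x_{\mathcal H}|\Big\}.$$

Let $\Psi>0$ be small. If a tip term or $T|E|$ attains the maximum, its derivative is at most

$$-3\lambda\Psi+C(\Psi/T+\Psi^2).$$

If $T^2|x_{\mathcal H}|$ attains the maximum, its derivative is at most

$$-3\lambda\kappa\Psi+CT^2(N+1)\Psi.$$

Here $C$ is independent of $N$, $\kappa$ and $T$. Take $T=\max\{1,C/\lambda\}$ and $\kappa=1+CT^2(N+1)/\lambda$. Then the upper right derivative of $\Psi$ is at most $-\lambda\Psi$ whenever $\Psi$ is below a threshold independent of $N$. Below this threshold, $\Psi(t)\le e^{-\lambda t}\Psi(0)$, and $\det A$ stays positive.

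It remains to compare $\Psi$ with the distortion. The coordinates $E$ and $x_i$ are invariant under rigid motions, vanish at $p^*$, and are uniformly Lipschitz near $p^*$. Hence $\Psi=O(\delta(p))$. Conversely, $A=Q(I+E)^{1/2}$ with $Q\in SO(m)$, so $\delta(p)=O(\Psi)$. Both constants are independent of $N$. ∎

## VI. Applications to speed limits

### A. A sharp threshold for hub formations

Fix $m$ affinely independent hub positions, spanning a hyperplane $\Pi$. Let $\mathcal K$ be a nonempty compact set that is the closure of its interior and does not meet $\Pi$. Let $q_1,q_2,\dots\in\mathcal K$ be a sequence that visits every open ball inside $\mathcal K$ with positive lower density. Independent uniform samples have this property almost surely.

The *hub formation* $\mathbb F_N$ consists of the hubs, joined to each other, and tips at $q_1,\dots,q_N$, each joined to all hubs. It is infinitesimally and minimally rigid.

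**Theorem 6.1.** Fix $c>0$ and a maneuver. Let $\alpha$ be the largest real part of an eigenvalue of $J(q)$ over $q\in\mathcal K$.

1. If $\alpha<0$, then for all large $N$ the formation $\mathbb F_N$ has a stable design with parameters $O(N)$. Its radius, overshoot and rate are independent of $N$.
2. If $\alpha>0$, there are $\beta,\delta_1>0$ such that the following holds for all large $N$. Every stable design of $\mathbb F_N$ has overshoot $\Gamma\ge e^{\beta N}$. Moreover, there is a configuration of distortion at most $e^{-\beta N^{1/m}}$ from which, under every design, the distortion exceeds $\delta_1$ at some time.

*Proof.* Suppose that $\alpha<0$, and apply Lemma 5.2 at an interior point of $\mathcal K$. The resulting open set of reference positions contains an $(m+1)$-tuple of terms of the sequence. Use these agents as references. Assumption 5.1 holds with $K=-I$, and Theorem 5.3 gives the first claim.

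Suppose that $\alpha>0$. Then $J(q)$ has an eigenvalue with positive real part on a nonempty open subset of $\mathcal K$. We need a point $q_0$ of this subset at which no eigenvalue lies on the imaginary axis. Such an eigenvalue makes the rational function

$$\Phi(q)=\det\big(J(q)\otimes I+I\otimes J(q)\big)$$

vanish, so it suffices to show that $\Phi\not\equiv0$.

Let $\nu$ be normal to $\Pi$. If $\nu^T(v+Wq)$ vanished on all of $\Pi$, then $W^T\nu$ would be parallel to $\nu$, and hence zero by skew-symmetry. This would give $a\equiv0$ and $J+J^T=-4cS<0$, contrary to $\alpha>0$. So there is a point of $\Pi$ near which $|a(q)|\to\infty$ while $S(q)$ stays bounded. Near that point $\Phi\ne0$, and $q_0$ exists.

Take $m$ affinely independent terms of the sequence as markers. Let $s$ be an eigenvalue of $J(q_0)$ with $\operatorname{Re}s>0$. Choose a ball around $q_0$, inside both $\mathcal K$ and the cube of Theorem 4.3, on which $J(q)$ has an eigenvalue within $\frac12\operatorname{Re}s$ of $s$. For large $N$, this ball contains at least a fixed positive fraction of the tips. Apply Theorem 4.1, with $k=m$ and $\theta=1/2$, and Theorem 4.3 to those that are not markers. ∎

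For a translation, $J(q)$ is symmetric. The two cases of the theorem are then $c>c_0$ and $c<c_0$, where

$$c_0=\max_{q\in\mathcal K}\frac{a(q)}{2\lambda_{\min}(S(q))}.$$

For example, let the hubs be at $(\pm1,0)$ and let $\mathcal K$ lie in the upper half-plane. The limit on the second component of $v$ is

$$2c\min_{(x,y)\in\mathcal K}\ y\Big(1+x^2+y^2-\sqrt{(1+x^2+y^2)^2-4y^2}\Big).$$

There is no limit on backward or sideways motion.

*Remark 6.2.* The argument of [1, Sec. V] makes $\|e\|$ nonincreasing near the desired shape. In $\mathbb F_N$, each tip is locally a smooth function of the hub positions and its own $m$ distances. Hence $\delta(p)=O(\|e\|)$ and $\|e\|=O(\sqrt N\,\delta(p))$ near $p^*$, and that argument gives overshoot $O(\sqrt N)$. By Theorem 6.1, when $\alpha>0$ and $N$ is large, it cannot succeed for any choice of parameters.

### B. Exact limits for formations of fixed size

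When enough tips share an unstable eigenvalue, Theorem 4.1 rules out stability altogether.

**Example 6.3 (23 agents in space).** Place three mutually adjacent hubs at the vertices of a horizontal equilateral triangle with circumradius $\sqrt2$, centered at the origin. Attach 16 tips anywhere on the circle $x^2+y^2=9/4$, $z=1$. Attach four references to the three hubs as in Lemma 5.2. The formation is infinitesimally and minimally rigid.

On the circle,

$$S(q)=3\big(qq^T+\operatorname{diag}(1,1,0)\big)$$

has eigenvalues $12$, $3$ and $3/4$. For a translation $v$ we have $a=v_3$, so the largest eigenvalue of each of the 16 local matrices is $v_3-3c/2$.

If $v_3<3c/2$, Theorem 5.3 gives a stable design. If $v_3>3c/2$, take three references as markers, which is allowed because they too are tips. Theorem 4.1 applies with $\theta=0$ and $N=16>D=15$. Thus **a stable design exists for $v_3<3c/2$, and none exists for $v_3>3c/2$.**

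**Example 6.4 (39 agents in the plane).** Join three noncollinear hubs $1,2,3$ to three references placed as in Lemma 5.2. Add a triangle of hubs $4,5,6$, with hub $i+3$ close to hub $i$ and joined to it. This core is $K_{3,3}$ joined to a triangle by three disjoint edges. It satisfies Laman's condition, so after a small generic perturbation it is infinitesimally and minimally rigid [15].

Hubs $1,2,3$ use the barycentric weights described after Assumption 5.1. For hub $i+3$, choose the weights so that

$$\sum_jk_{i+3,j}(p_{i+3}-p_j)=p_i-\sum_{j=1}^3\phi_{ij}\,p_{j+3},$$

where the $\phi_{ij}$ are the barycentric coordinates of $p_i^*$ in the triangle $4,5,6$. The matrix $K$ is block triangular, with diagonal blocks $-I$ and $-(\phi_{ij})$. The second block is close to $-I$, so Assumption 5.1 holds.

Consider translations in a unit direction $d$ that is parallel to no pair of hubs. For each of the 15 pairs, take orthonormal coordinates in which the pair is $(\pm b,0)$ and $d$ has second component $y>0$. Attach two tips to the pair, at $(\pm x,y)$. They have

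$$a=\|v\|,\qquad \operatorname{tr}S=2(b^2+x^2+y^2),\qquad \det S=4b^2y^2.$$

As $x$ grows, $\lambda_{\min}(S)$ decreases continuously to zero. For any small $\sigma>0$, we can therefore give all 30 tips the value $\lambda_{\min}(S)=\sigma$.

Two tips serve as markers, leaving $N=28>D=15$. By Theorems 5.3 and 4.1, **a stable design exists for $\|v\|<2c\sigma$, and none exists for $\|v\|>2c\sigma$.**

*Remark 6.5.* In both examples, the impossibility persists if further agents and edges are added, provided the designated tips gain no neighbors.

Minimal rigidity alone causes no speed limit. In Example 6.4, omit the tips and attach further triangles, each close to the previous one and joined to it in the same way. This gives minimally rigid planar formations of arbitrarily large size and maximum degree four. By Theorem 5.3, they have a stable design for every maneuver at every gain.

### C. Triangles and tetrahedra

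In a simplex every agent is a tip, so the design is unique. Regard all agents as references. Then (9) is an autonomous equation for $E$ with linearization $\mathcal A$. If $g_i$ is the gradient of the $i$th barycentric coordinate, then

$$U_0(E)=-\sum_{i<j}(r_{ij}^TEr_{ij})\,r_{ij}(g_i-g_j)^T,\qquad (g_i-g_j)^Tr_{ij}=2.\tag{12}$$

**Proposition 6.6.** For every nondegenerate triangle in the plane, the design is stable for every maneuver and every $c>0$. In contrast, for every tetrahedron in a nonempty open set, rotation about the vertical axis at rate $\omega$ is unstable whenever $|\omega|/c$ is large enough.

*Proof.* For a triangle with centroid $\bar p$, put $\Sigma=\sum_i(p_i^*-\bar p)(p_i^*-\bar p)^T$. Then $g_i-g_j=\Sigma^{-1}r_{ij}$. By (12), the vectors $\zeta_{ij}=\Sigma^{-1/2}r_{ij}$ are the sides of an equilateral triangle with side $\sqrt2$. Summing over three equally spaced directions cancels the second and fourth angular harmonics, so for every symmetric $H$,

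$$\sum_{i<j}(\zeta_{ij}^TH\zeta_{ij})\,\zeta_{ij}\zeta_{ij}^T=\tfrac32\big((\operatorname{tr}H)I+2H\big).$$

Taking $H=\Sigma^{1/2}E\Sigma^{1/2}$ shows that (10) holds exactly with $S=\frac32\Sigma$. By (11), $\mathcal A$ is Hurwitz.

For a tetrahedron, write $\mathcal A/c=(\omega/c)\mathcal J+\mathcal L$, where $\mathcal LE=U_0(E)+U_0(E)^T$. The commutator $\mathcal J$ is skew-adjoint for the Frobenius product, and its kernel consists of the matrices $\operatorname{diag}(x,x,y)$. Let $\mathcal L_0$ be the orthogonal compression of $\mathcal L$ to this kernel. Then $\det(t\mathcal J+\mathcal L)$ has degree at most four in $t$, and its coefficient of $t^4$ is a positive multiple of $\det\mathcal L_0$.

Place vertex 4 at the origin. Let vertices $1,2,3$ project onto an equilateral triangle inscribed in the horizontal unit circle, and give them heights $2,2,-3$. The vertical components of $g_1,\dots,g_4$ are $1,1,1,-3$. For $E=\operatorname{diag}(x,x,y)$, formula (12) gives

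$$\operatorname{tr}U_0(E)=-2(12x+67y),\qquad U_0(E)_{33}=-4(x-11y).$$

Orthogonal projection onto the kernel preserves the trace and the $(3,3)$ entry. Hence, in the coordinates $(x,y)$,

$$\mathcal L_0=\begin{bmatrix}-20&-178\\-8&88\end{bmatrix},\qquad\det\mathcal L_0=-3184.$$

The determinant remains negative for nearby tetrahedra. For each of them, $\det\mathcal A<0$ when $|\omega|/c$ is large. A real $6\times6$ matrix with negative determinant has a positive eigenvalue, so $E=0$ is unstable. ∎

## VII. Conclusions

The gain condition of [1] cannot in general be removed by redesigning the motion parameters. For large hub formations, the local matrix (3) separates stability with uniform constants from exponential overshoot under every design. For the two formations of Section VI-B, it gives the exact speed beyond which no design is stable.

These limits concern tips that run the law (1) with constant scalar parameters, and they do not restrict other control laws at the tips. We have not treated the boundary case $\alpha=0$. Above the threshold, Theorem 6.1 does not exclude stable designs with very large overshoot, and the examples of Section VI-B that exclude them are not generic. It remains open whether some open set of planar rigid formations admits no stable design at a given gain and maneuver, as happens for tetrahedra in space.
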